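\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathcal{T}}

\title{A note on the unique solvability of the $\top$-Stein matrix equation: a proof by traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For real $n\times n$ matrices $A$, $B$, $C$, the equation $X=AX^\top B+C$ is known to have a unique solution exactly when the eigenvalues of $A^\top B$ other than $-1$ form a reciprocal free set and $-1$ has algebraic multiplicity at most one. This note gives a short proof. We compute the traces of the powers of the map $X\mapsto AX^\top B$ and read off its eigenvalues from Newton's identities. The periodic QZ decomposition and the reordering of an $n^2\times n^2$ matrix into block triangular form are not needed.
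\end{abstract}

\section{Introduction}
We consider the $\top$-Stein matrix equation
\begin{equation}\label{TS}
X=AX^\top B+C,
\end{equation}
with data $A,B,C\in\mathbb{R}^{n\times n}$ and unknown $X\in\mathbb{R}^{n\times n}$. It is a close relative of the $\top$-Sylvester equation $AX+X^\top B=C$, which takes the form~\eqref{TS} after multiplication by $A^{-1}$ when $A$ is invertible. The question here is when~\eqref{TS} has exactly one solution.

Zhou, Lam and Duan~\cite{Zhou} substitute~\eqref{TS} into itself and arrive at the ordinary Stein equation
\begin{equation}\label{Stein}
W=AB^\top WA^\top B+AC^\top B+C.
\end{equation}
This yields the sufficient condition
\begin{equation}\label{suff}
\lambda\mu\neq1\quad\text{for all }\lambda,\mu\in\sigma(A^\top B),
\end{equation}
where $\sigma(\cdot)$ is the set of complex eigenvalues. The substitution loses information at the eigenvalue $-1$.

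\begin{Remark}\label{example}
For $A=-I_n$ and $B=I_n$, Eq.~\eqref{TS} reads $X+X^\top=C$, and~\eqref{suff} fails for every $n$. If $n=1$, there is nevertheless a unique solution, as observed in~\cite{Zhou,Chiang}. If $n\geq2$, any skew-symmetric matrix can be added to a solution. An exact criterion must therefore count multiplicities.
\end{Remark}

The periodic QZ (PQZ) decomposition~\cite{BGV} was applied to this question in~\cite{CCL,IV}. The exact criterion, restated below as Theorem~\ref{main}, is Theorem~2.1 of Chiang~\cite{Chiang}; see also the earlier preprint of Lin and Chiang~\cite{LinChiang}. The proof in~\cite{Chiang} has three stages. The matrices $A$ and $B^\top$ are made triangular by the PQZ decomposition. The map $X\mapsto AX^\top B$ is written as a Kronecker product times a permutation matrix. This $n^2\times n^2$ matrix is then reordered into block triangular form, a step which is displayed there for $n=2$ and left to the reader for larger $n$. De Ter\'an, Iannazzo, Poloni and Robol later obtained the criterion as a special case of results on generalized equations with rectangular coefficients~\cite{DIPR1} and on periodic systems~\cite[Theorem~6]{DIPR2}. The latter paper again uses the periodic decomposition, and carries out the block triangularization in general.

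In this note one trace computation replaces all three stages. Beyond matrix multiplication and the basic rules for the trace, it uses two textbook facts: the trace of the $k$-th power of a linear map is the sum of the $k$-th powers of its eigenvalues, and Newton's identities. No change of basis is made, and singular coefficients and Jordan blocks require no separate treatment.

The statements proved below are known, and the contribution is the proof. The spectrum in Lemma~\ref{spectrum} is that of~\cite[Lemma~2.2]{Chiang}, and the formula for the square of the map is used in~\cite{Zhou,Chiang}. The identities of Lemma~\ref{traces} are classical. The second is the trace formula for the commutation matrix; see Magnus and Neudecker~\cite{MN}, to whom, as we recall, the case $B=A$ of Lemma~\ref{spectrum} is also due. The same pair of identities gives the character of a representation tensor induced from a subgroup of index two~\cite[\S13]{CR}. We are not aware of an earlier use of them to decide the unique solvability of~\eqref{TS}.

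Section~2 contains the whole proof, and Section~3 concludes the note.

\section{Solvability conditions of Eq.~\eqref{TS}}
Let $e_i$ be the $i$-th column of $I_n$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A^\top B$, repeated according to algebraic multiplicity, and put
\[
p_k=\tr\,(A^\top B)^k=\lambda_1^k+\cdots+\lambda_n^k,\qquad k\geq1.
\]
Define the linear map
\[
\T:\mathbb{C}^{n\times n}\to\mathbb{C}^{n\times n},\qquad \T(X)=AX^\top B.
\]
In the basis $\{e_ie_j^\top\}$, Eq.~\eqref{TS} is the real square linear system $(I-\T)(X)=C$. Hence, whatever $C$ is, it has a unique solution if and only if $1$ is not an eigenvalue of $\T$. We find the eigenvalues of $\T$ from the traces of its powers.

\begin{Lemma}\label{traces}
Let $P,Q\in\mathbb{C}^{n\times n}$. On $\mathbb{C}^{n\times n}$, the map $X\mapsto PXQ$ has trace $(\tr P)(\tr Q)$, and the map $X\mapsto PX^\top Q$ has trace $\tr(P^\top Q)$.
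\end{Lemma}

\begin{proof}
The $(i,j)$ entry of the image of $e_ie_j^\top$ is $P_{ii}Q_{jj}$ for the first map and $P_{ij}Q_{ij}$ for the second. Sum over $i$ and $j$.
\end{proof}

\begin{Lemma}\label{spectrum}
The eigenvalues of $\T$, with algebraic multiplicity, are the $n^2$ numbers
\begin{equation}\label{list}
\lambda_i\quad(1\leq i\leq n),\qquad
\pm\sqrt{\lambda_i\lambda_j}\quad(1\leq i<j\leq n).
\end{equation}
\end{Lemma}

\begin{proof}
From $\T^2(X)=AB^\top XA^\top B$ we get
\[
\T^{2k}(X)=(AB^\top)^kX(A^\top B)^k,\qquad
\T^{2k+1}(X)=(AB^\top)^kA\,X^\top B(A^\top B)^k.
\]
Since $\tr\,(AB^\top)^k=\tr\,(BA^\top)^k=p_k$, Lemma~\ref{traces} gives
\begin{align*}
\tr\T^{2k}&=p_k^2 &&(k\geq1),\\
\tr\T^{2k+1}&=\tr\bigl(A^\top(BA^\top)^kB(A^\top B)^k\bigr)=p_{2k+1} &&(k\geq0).
\end{align*}
These are also the power sums of the list~\eqref{list}. For the exponent $2k+1$, the two members of each pair $\pm\sqrt{\lambda_i\lambda_j}$ cancel, leaving $p_{2k+1}$. For the exponent $2k$, the sum is
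\[
\sum_i\lambda_i^{2k}+2\sum_{i<j}\lambda_i^k\lambda_j^k=p_k^2.
\]
By Newton's identities, the power sums of $n^2$ complex numbers determine their elementary symmetric functions, and so determine the numbers up to order. Thus~\eqref{list} is the list of eigenvalues of $\T$.
\end{proof}

As in~\cite{Chiang}, a set $\Lambda\subset\mathbb{C}$ is called \emph{$\top$-reciprocal free} if $\lambda\mu\neq1$ for all $\lambda,\mu\in\Lambda$. The choice $\lambda=\mu$ is allowed, so such a set does not contain $1$.

\begin{Theorem}\label{main}
Let $A,B,C\in\mathbb{R}^{n\times n}$. Eq.~\eqref{TS} has a unique solution if and only if both of the following hold:
\begin{itemize}
\item[a.] the set $\sigma(A^\top B)\setminus\{-1\}$ is $\top$-reciprocal free;
\item[b.] if $-1$ is an eigenvalue of $A^\top B$, its algebraic multiplicity is one.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma~\ref{spectrum}, unique solvability fails exactly when $1$ occurs in~\eqref{list}, that is, when
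\begin{equation}\label{bad}
\lambda_i=1\ \text{for some }i,\qquad\text{or}\qquad
\lambda_i\lambda_j=1\ \text{for some }i<j.
\end{equation}
In a product equal to $1$, either both factors are $-1$ or neither is. A pair $i<j$ of the first kind exists exactly when (b) fails. A pair of the second kind, or an eigenvalue $\lambda_i=1$, exists exactly when (a) fails. So~\eqref{bad} holds if and only if (a) or (b) fails.
\end{proof}

\begin{Remark}
Lemma~\ref{spectrum} accounts for the gap between~\eqref{suff} and Theorem~\ref{main}. It gives
\[
\det(I\mp\T)=\prod_i(1\mp\lambda_i)\prod_{i<j}(1-\lambda_i\lambda_j).
\]
The operator of~\eqref{Stein} is $I-\T^2=(I+\T)(I-\T)$. Passing from~\eqref{TS} to~\eqref{Stein} therefore introduces the factors $1+\lambda_i$, one of which vanishes even when $-1$ is a simple eigenvalue.
\end{Remark}

\begin{Remark}
The same proof covers complex rectangular matrices $A,B,C,X\in\mathbb{C}^{m\times n}$, with $\top$ still the plain transpose, a case treated in~\cite{DIPR1}. Lemma~\ref{traces} holds on $\mathbb{C}^{m\times n}$ for $P,Q$ of matching sizes, so the traces of the powers of $\T$ are as before. Now $\T$ has $mn$ eigenvalues, while~\eqref{list} has $n^2$ terms. Pad the shorter list with zeros before applying Newton's identities. The two lists then have the same nonzero terms, which is all that the proof of Theorem~\ref{main} uses.
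\end{Remark}

\section{Conclusion}
The unique solvability criterion for the $\top$-Stein equation follows from the two identities $\tr\T^{2k}=p_k^2$ and $\tr\T^{2k+1}=p_{2k+1}$. The even powers determine the squares of the eigenvalues of $\T$, which is the information already carried by the Stein equation~\eqref{Stein}. The odd powers determine the signs, which is the purpose served by the PQZ decomposition in~\cite{Chiang}. That decomposition remains useful for computing the solution, but the criterion can be proved without it.

\end{document}
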